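# Optimizing CUI Networks: Bounded Treewidth Suffices, in Any Orientation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the directions of the arcs in a CUI network do not affect whether it can be optimized in polynomial time. If the undirected skeleton has treewidth $w$ and each of the $n$ attributes has at most $d$ values, an optimal outcome can be found with at most $n^5(n+d)\,d^{3w+3}$ comparisons between sure outcomes. The method uses no numeric utility data, and allows ties and inessential attributes. The known algorithm for general CUI networks can take exponential time at treewidth two. Although our algorithm asks only ordinal questions, its guarantee depends on cardinal independence: under the corresponding preferential independence conditions, every algorithm needs exponentially many queries at treewidth two.

## 1. Introduction

A graphical model of preferences should help a decision maker find her best alternative. For additive models the cost of doing so is well understood. A sum of local terms can be maximized by dynamic programming, in time exponential only in the treewidth of its graph (Bertelè & Brioschi, 1972; Dechter, 1999).

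The CUI networks of Engel and Wellman (2008) replace additivity with the weaker condition of *conditional utility independence*. Utility is then a composition of local affine maps, applied in an order given by a directed acyclic graph (DAG). These maps need not commute. Accordingly, the optimization algorithm of Engel and Wellman eliminates attributes in topological order. On some very sparse networks every such order is exponentially expensive.

We ask whether this cost belongs to the model or to the algorithm. Can the orientation of a CUI network make optimization hard when its undirected skeleton is simple?

We prove that it cannot. Every CUI network can be optimized with $d^{O(w)}n^{O(1)}$ pairwise comparisons, where $w$ is the treewidth of the skeleton. Under a standard complexity assumption, the tractable classes of CUI networks are therefore exactly those of bounded treewidth, as in the additive case. We also show that the functional form of a CUI network and its ordinal independence conditions, even taken together, leave optimization NP-hard at treewidth two. Tractability comes from a further consequence of CUI: an interaction between two attributes must commute with the effect of every separated attribute that lies between them in the order.

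## 2. Background

Let $S=\{1,\dots,n\}$ be a set of attributes, each with a finite domain of size at most $d$. We write $D(X)$ for the joint domain of $X\subseteq S$, and join assignments to disjoint sets by juxtaposition. A utility function is a map $U:D(S)\to\mathbb R$. A *comparison* asks whether $U(x)\ge U(y)$ for two outcomes $x,y$. We fix an arbitrary reference outcome $x^0$.

Let $\mathrm{Aff}$ be the group of maps $v\mapsto f+gv$ with *slope* $g>0$. Products of maps denote composition.

**Definition 1.** Let $k\notin Y\subseteq S$. We write $\mathrm{CUI}(Y,k)$ if, for any two values $x_k,x_k'$ and any assignment $z$ to $S\setminus(Y\cup\{k\})$, some $T\in\mathrm{Aff}$ satisfies
$$U(y\,x_k'\,z)=T\big(U(y\,x_k\,z)\big)\quad\text{for all }y\in D(Y).$$
*Conditional preferential independence*, $\mathrm{CPI}(Y,k)$, requires only that $T$ be strictly increasing.

Both conditions pass from $Y$ to its subsets.

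**Definition 2** (Engel & Wellman, 2008). A DAG on $S$ is a *CUI DAG* for $U$ if $\mathrm{CUI}\big(S\setminus(\{k\}\cup Pa(k)\cup Dn(k)),\,k\big)$ holds for every $k$, where $Pa(k)$ and $Dn(k)$ are the parents and descendants of $k$.

We number the attributes so that parents precede children. The decomposition of Engel and Wellman then reads
$$U(x)=T_nT_{n-1}\cdots T_1\big(U(x^0)\big),\tag{1}$$
where $T_k\in\mathrm{Aff}$ depends only on the values of $k$ and its parents, and is the identity when $x_k=x^0_k$. A *CUI network* is a CUI DAG together with these data. Its *skeleton* is the undirected graph obtained by dropping directions. No edges are added between parents.

Our algorithm needs less than Definition 2.

**Definition 3.** For an undirected graph $G$ on $S$, let $N_k$ be the set of attributes $i<k$ that are not adjacent to $k$. The function $U$ is *compatible* with $G$ if $\mathrm{CUI}(N_k,k)$ holds for every $k$.

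A utility function is compatible with the skeleton of any of its CUI DAGs, because $N_k$ contains no parent or descendant of $k$.

Two sets of attributes are *separated* if they are disjoint and no edge joins them. A *tree decomposition* of $G$ is a tree of subsets of $S$, called *bags*, such that every edge lies in a bag and the bags containing any one attribute form a nonempty subtree. Its *width* is the largest bag size minus one, and the *treewidth* is the least possible width. We assume, without loss of generality, that no bag contains another. A decomposition of width $w$ then has at most $n$ bags, and adjacent bags share at most $w$ attributes.

### 2.1 Motivation

The *ladder* $L_m$ consists of the directed path
$$a_1\to\cdots\to a_m\to b_m\to\cdots\to b_1$$
and the arcs $a_i\to b_i$. It has a unique topological order, in-degree at most two, and treewidth at most two. The algorithm of Engel and Wellman tabulates the best value of each node as a function of its *scope*, which includes all later nodes reachable from it through earlier ones. The scope of $a_m$ is $\{b_1,\dots,b_m\}$, so for binary attributes this one table has $2^m$ entries.

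An additive algorithm would eliminate the ladder one rung at a time, but arbitrary elimination orders are unsound under CUI. For example, let $V$ be a sum of functions on the edges of $L_m$. Add a binary child $c$ of $b_1$, and let $U=V$ when $c=0$ and $U=2V-3$ when $c=1$. The result is a CUI DAG for $U$. The preferred value of $c$ depends on whether $V>3$, and so may depend on every attribute, although $c$ has only one neighbor. A general network can mix such effects with additive and multiplicative parts, in a way that varies with the context and cannot be read from the graph.

### 2.2 Related Work

The closest result is the scope algorithm just described (Engel & Wellman, 2008, Section 6), which is efficient when each node has at most one child. We know of no later improvement for general CUI networks.

Generalized additive models (Bacchus & Grove, 1995; Gonzales & Perny, 2004) admit ordinary variable elimination. The directed models of Brafman and Engel (2010), which support an analog of belief propagation, are also additive, as is their causal counterpart (Vassend, 2026). Acyclic CP-nets are optimized in one sweep (Boutilier, Brafman, Domshlak, Hoos, & Poole, 2004), but they require the parents of a node to determine its preferred value. This fails for the node $c$ above. Leonelli and Smith (2017) use non-additive utility diagrams to compute the expected utility of a given decision, which is a different task from searching a product space.

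We borrow two-way message passing from Shenoy and Shafer (1990), whose axioms assume a commutative combination operator, and the enumeration of a few attributes from cutset conditioning (Pearl, 1988). Our commutation arguments descend from the classical theorems by which overlapping utility independence conditions force an additive or multiplicative form (Keeney & Raiffa, 1976; Von Stengel, 1993), and from the conditional version for time streams due to Bell (1977). A general CUI network has neither form.

### 2.3 Dynamic Programming under CUI

Our argument has three steps. In Section 3 we show that, after a bounded amount of guessing, the affine maps in Definition 1 can all be derived from one function with values in $\mathrm{Aff}$. In Section 4 we use this function to define *viable* partial assignments, which take the place of optimal ones in dynamic programming. In Section 5 we maintain viability using comparisons alone. Section 6 gives the lower bounds. The longer proofs appear in the appendix.

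## 3. Affine Lifts

For an attribute $i$, we write $x^i$ for the outcome $x$ with $i$ set to a specified new value, and $x^{ik}$ for the result of two such changes. Let $\Delta_iU(x)=U(x^i)-U(x)$. Attribute $i$ is *essential at* $x$ if $\Delta_iU(x)\neq0$ for some new value.

**Definition 4.** A *lift* of $U$ over $G$ is a map $M:D(S)\to\mathrm{Aff}$ such that $U(x)=M(x)(v_0)$ for some constant $v_0$, and
$$M(x^{ik})\,M(x^i)^{-1}=M(x^k)\,M(x)^{-1}\tag{2}$$
for all $x$, all $k$, all $i\in N_k$, and all new values.

A lift implies compatibility, but the converse fails. Take three binary attributes, the single edge $\{1,3\}$, and
$$U=(1+x_2-3x_3)\,x_1 .$$
This function is compatible with the graph. Raising $x_2$ multiplies $\Delta_1U$ by $2$ when $x_3=0$, and by $1/2$ when $x_3=1$. In a lift, (2) for the pair $1,2$ would make these two numbers the slopes of the corresponding ratios of $M$. Equation (2) for the pair $2,3$ would then force them to be equal.

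Such obstructions disappear once three separated attributes have had an effect on utility.

**Proposition 1.** *Let $U$ be compatible with $G$, and let $S\setminus Z$ be the union of pairwise separated sets $K_1,K_2,K_3$. Suppose each $K_c$ contains an attribute $r_c$ that is essential at an outcome $x^*$. Let $F$ be the set of attributes outside $Z$ that come after all of $r_1,r_2,r_3$. Then the restriction of $U$ to the outcomes agreeing with $x^*$ outside $F$ has a lift.*

The idea is that the utility difference caused by $r_c$ serves as a unit of measurement for changes outside $K_c$. With three sets, any two attributes of $F$ have a unit in common.

The next lemma finds a suitable $Z$ within two bags. Its proof adapts the greedy clique cover of chordal graphs (Gavril, 1972). Here and below, the two bags may coincide.

**Lemma 2.** *Let $r_3\in Y\subseteq S$. Suppose that $Y\setminus\{r_3\}$ can be covered by two bags, and $Y$ cannot. Then there are bags $P,Q$ covering $Y\setminus\{r_3\}$, and attributes $r_1,r_2\in Y\setminus\{r_3\}$, with the following property. For $Z=(P\cup Q)\setminus\{r_1,r_2\}$, the set $S\setminus Z$ is the union of three pairwise separated sets $K_1\ni r_1$, $K_2\ni r_2$ and $K_3\ni r_3$.*

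**Definition 5.** A *test box* is specified by two bags $P,Q$, an attribute $r$, and an assignment $y$ to $P\cup Q\cup\{r\}$. It consists of the outcomes that extend $y$ and agree with $x^0$ on all attributes outside $P\cup Q$ that precede $r$.

There are at most $n^3d^{2w+3}$ test boxes. We regard each one as an outcome space on the same attributes and graph, in which some domains are singletons.

**Proposition 3.** *If $U$ is compatible with $G$, then there is a test box that contains a globally optimal outcome and on which $U$ has a lift.*

*Proof.* Choose an optimal outcome $x^*$ for which $Y^*=\{i:x_i^*\neq x_i^0\}$ is as small as possible. Every $i\in Y^*$ is essential at $x^*$, since resetting it to $x_i^0$ must lower utility.

If two bags cover $Y^*$, then $\{x^*\}$ is a test box with $r=n$, and it trivially has a lift. Otherwise let $Y$ be the shortest initial segment of $Y^*$ that two bags cannot cover, and let $r_3$ be its last element. Apply Lemma 2, and take the test box specified by $P,Q,r_3$ and the values of $x^*$. Attributes outside $P\cup Q$ that precede $r_3$ are not in $Y^*$, so $x^0$ and $x^*$ agree on them. This box is therefore exactly the set of outcomes considered in Proposition 1. $\square$

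## 4. Viable Assignments

In this section $U$ has a lift $M$. We fix an optimal outcome $x^*$ and write $u^*=U(x^*)$. These objects appear only in the analysis.

Replacing $M(x)$ by $M(x)M(x^*)^{-1}$ preserves (2). We may therefore assume that $M(x^*)$ is the identity and $U(x)=M(x)u^*$. For a partial assignment $p$, let $[p]$ be the value of $M$ at the outcome that completes $p$ with $x^*$. Thus $[p]u^*$ is the utility of that outcome, and
$$[p]u^*\le u^*.\tag{3}$$

### 4.1 Interaction Groups

For $E\subseteq\mathrm{Aff}$, let $E'$ be the group of maps that commute with every element of $E$. The group $E''=(E')'$ contains $E$ and grows with $E$.

**Lemma 4.** *A map that commutes with every element of $E$ commutes with every element of $E''$. Every orbit of $E''$ on $\mathbb R$ is an interval, possibly a point. If $E$ contains only the identity, so does $E''$.*

*Proof.* The first claim is the definition of $E''$. The maps commuting with a nontrivial translation are the translations. A map of slope other than one has a unique fixed point $\kappa$, and the maps commuting with it are those fixing $\kappa$. Any two distinct groups of these kinds intersect trivially. Hence $E''$ is the trivial group, the group of translations, the group fixing some $\kappa$, or all of $\mathrm{Aff}$. Its orbits are points, open half-lines, or $\mathbb R$. The same description shows that only the identity commutes with all of $\mathrm{Aff}$, which gives the last claim. $\square$

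For $B\subseteq S$, let $B_{\le j}$ and $B_{>j}$ be its parts up to and after position $j$. We use the same subscripts for assignments.

**Definition 6.** For $p\in D(B_{\le j})$ and $s\in D(B_{>j})$, their *interaction* is
$$h(p,s)=[s]^{-1}[ps][p]^{-1}.$$
The *interaction group* $H_j(B)$ is $E''$, where $E$ is the set of all these interactions.

Three properties follow directly. The group $H_j(B)$ grows with $B$. It equals $H_{j-1}(B)$ when $j\notin B$. It is trivial for $j=0$ and for $j=n$.

**Lemma 5.** *Let $A$ and $B$ be separated, and let $p,q,s,t$ be assignments to $A_{\le j},B_{\le j},A_{>j},B_{>j}$, respectively.*

1. *The groups $H_j(A)$ and $H_j(B)$ commute elementwise, and*
$$[pqst]=[st]\,h(p,s)\,h(q,t)\,[pq].$$
2. *Suppose $j\in B$. Let $q^-=q_{\le j-1}$ and $T=[q][q^-]^{-1}$. Then $[pq]=T[pq^-]$, and $T$ commutes with every element of $H_j(A)$.*

### 4.2 Properties of Viable Assignments

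We cannot judge an initial part of an assignment exactly while it still interacts with later attributes. We therefore judge it only up to the action of its interaction group.

**Definition 7.** An assignment $b\in D(B)$ is *$j$-viable* if, for every $1\le i\le j$, the number $[b_{\le i}]u^*$ lies in the orbit of $u^*$ under $H_i(B)$.

When no interaction in $B$ crosses position $i$, this requires $b_{\le i}$ to be as good as the corresponding part of $x^*$. When the crossing interactions are additive, the orbit is $\mathbb R$ and nothing is required. When they are multiplicative about $\kappa$, only the position of the utility relative to $\kappa$ is constrained.

We use the following immediate facts without further comment.

- Every assignment is $j$-viable for $j\le0$, and $j$-viability depends only on $b_{\le j}$.
- If $j\notin B$, then $(j-1)$-viability implies $j$-viability.
- Extending an assignment with values from $x^*$ preserves $j$-viability.
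- An $n$-viable assignment to $S$ is optimal.

**Lemma 6.** *Let $A$ and $B$ be separated. Let $a\in D(A)$ be $j$-viable and $b\in D(B)$ be $(j-1)$-viable. If $\eta\in H_j(A)$ satisfies $\eta u^*=[a_{\le j}]u^*$, then*
$$[a_{\le j}b_{\le j}]u^*=\eta\,[b_{\le j}]u^*.$$

This identity yields the two properties that dynamic programming needs. Viable assignments can be combined, and viability passes to the winner of a suitable comparison.

**Proposition 7.** *Let $A$ and $B$ be separated, and let $a\in D(A)$ and $b'\in D(B)$ be $j$-viable.*

1. *The assignment $ab'$ to $A\cup B$ is $j$-viable.*
2. *Let $b\in D(B)$ be $(j-1)$-viable, with $b_{>j}=b'_{>j}$. If $[ab]u^*\ge[ab']u^*$, then $b$ is $j$-viable.*

*Proof.* For each $i\le j$, Lemma 6 gives $[a_{\le i}b'_{\le i}]u^*=\eta\theta u^*$ for some $\eta\in H_i(A)$ and $\theta\in H_i(B)$. Both belong to $H_i(A\cup B)$, which proves part 1.

For part 2, split the assignments at position $j$ as $a=ps$, $b=qt$ and $b'=q't$. Choose $\eta\in H_j(A)$ with $\eta u^*=[p]u^*$. By Lemmas 5 and 6,
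$$[ab]u^*=[st]\,h(p,s)\,h(q,t)\,\eta\,[q]u^*=\big([st]\,h(p,s)\,\eta\big)\;h(q,t)[q]u^*,$$
and likewise for $b'$ and $q'$. The map in parentheses is strictly increasing and is the same in both cases. Hence $h(q,t)[q]u^*\ge h(q',t)[q']u^*$. Together with (3), this gives
$$h(q,t)^{-1}h(q',t)[q']u^*\;\le\;[q]u^*\;\le\;u^*.$$
Both outer terms lie in the orbit of $u^*$ under $H_j(B)$. That orbit is an interval, so it contains $[q]u^*$. $\square$

## 5. Optimization

We first optimize functions that have a lift, and then apply the result to every test box.

### 5.1 Optimization with a Lift

Consider a directed edge $e=(P,Q)$ of the tree decomposition, with reverse $\bar e=(Q,P)$. Let $Z_e=P\cap Q$, and let $B_e$ consist of the attributes outside $Z_e$ that occur on the $P$ side of the edge. The sets $B_e,Z_e,B_{\bar e}$ partition $S$, and $B_e$ and $B_{\bar e}$ are separated.

The *predecessors* of $e$ are the edges $f=(R,P)$ with $R\ne Q$. Their sets $B_f$ are pairwise separated, and together with $P\setminus Z_e$ they partition $B_e$.

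For each $e$ and each $z\in D(Z_e)$, the algorithm stores one assignment $m_e(z)\in D(B_e)$, called a *message*. Ties are broken arbitrarily.

> **Algorithm 1: Message passing with repair.**
>
> 1. Choose any outcome $\bar x$, and initialize every message with the values of $\bar x$.
> 2. For $k=1,\dots,n$, visit the edges $e=(P,Q)$ with $k\in B_e$, in increasing order of the number of bags on the $P$ side. For each $z\in D(Z_e)$ perform (a) and (b). In both, rank assignments $b\in D(B_e)$ by comparing the outcomes $b\,z\,m_{\bar e}(z)$.
>
>    (a) *Assemble.* For each $y\in D(P)$ extending $z$, join $y_{P\setminus Z_e}$ with the messages $m_f(y_{Z_f})$ of the predecessors of $e$, and reset the attributes of $B_e$ after $k$ to their values in $\bar x$. Let $c$ be the best of these candidates.
>
>    (b) *Repair.* For $j=0,\dots,k-1$, let $c^{\langle j\rangle}$ agree with the current message $m_e(z)$ up to position $j$ and with $c$ after it. Replace $m_e(z)$ by the best $c^{\langle j\rangle}$.
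> 3. Choose any bag $P$. For each $y\in D(P)$, join $y$ with the messages $m_f(y_{Z_f})$ of all edges $f$ into $P$. Return the best of these outcomes.

The repair step guards against a candidate that wins through good late values while carrying a bad initial part.

**Proposition 8.** *Algorithm 1 uses fewer than $n^2(n+d)d^w$ comparisons. If $U$ has a lift, it returns an optimal outcome.*

*Proof.* Each round visits at most one direction of each of at most $n-1$ tree edges. Over all $z$, a visit uses at most $d^{w+1}$ comparisons in (a) and $nd^w$ in (b). Step 3 uses fewer than $d^{w+1}$. This gives the bound.

For correctness, write $m_e^*$ for the message $m_e(x^*_{Z_e})$. We claim that after round $k$ every $m^*_e$ is $k$-viable. This is vacuous for $k=0$. In round $k$, a message with $k\notin B_e$ is unchanged, and is $k$-viable because it was $(k-1)$-viable. We treat the other edges in the order in which they are visited.

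Let $k\in B_e$ and $z=x^*_{Z_e}$. The context $m^*_{\bar e}$ is $k$-viable, because $k\notin B_{\bar e}$. So is $m_f^*$ for each predecessor $f$, since either $k\notin B_f$ or $f$ has already been visited. By Proposition 7(1), the candidate $c^*$ assembled from $y=x_P^*$ is $k$-viable.

Let $b=c^{\langle j_0\rangle}$ be the winner of step (b). Each $c^{\langle j\rangle}$ is $j$-viable, since it agrees with the old message up to position $j$. In particular $b$ is $j_0$-viable. For $j=j_0+1,\dots,k-1$ in turn, $b$ agrees with $c^{\langle j\rangle}$ after $j$ and ranks at least as high, so Proposition 7(2) shows that $b$ is $j$-viable. Finally, $b$ ranks at least as high as $c^{\langle0\rangle}=c$, hence at least as high as $c^*$, and it agrees with $c^*$ after $k$. One more application shows that $b$ is $k$-viable, which proves the claim.

In step 3, Proposition 7(1) shows that the outcome built from $y=x^*_P$ is $n$-viable, and therefore optimal. $\square$

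### 5.2 Optimization of Arbitrary Networks

We can now prove the main result.

**Theorem 9.** *Let $U$ be compatible with $G$. In particular, $G$ may be the skeleton of any CUI DAG for $U$. Given a tree decomposition of $G$ of width $w$, a deterministic algorithm finds an optimal outcome with at most*
$$n^5(n+d)\,d^{3w+3}$$
*comparisons. Its running time is within a factor polynomial in $n$ and $\log d$ of this bound.*

*Proof.* Run Algorithm 1 on each of the at most $n^3d^{2w+3}$ test boxes, and keep the best output at the cost of one further comparison per box. The comparison bound of Proposition 8 holds on every box, whether or not it has a lift. On the box given by Proposition 3, the output is globally optimal. The remaining work consists of copying assignments and looking up messages. $\square$

### 5.3 Discussion

The factor $n^3d^{2w+3}$ pays only for finding a box with a lift, and can sometimes be avoided. Suppose attribute $1$ is essential at every outcome and has $\delta$ neighbors. Fix it and its neighbors in each possible way. Every remaining attribute $k$ has $1\in N_k$, so for a suitable new value $\Delta_1U$ is nonzero throughout the resulting box. Put $M(x)(v)=U(x)+|\Delta_1U(x)|\,v$. Then $M(x^k)M(x)^{-1}$ is the map $T$ of Definition 1, since the two have the same slope and agree at $U(x)$. Thus $M$ is a lift, and $n^2(n+d)d^{w+\delta+1}$ comparisons suffice.

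The condition of bounded treewidth cannot be relaxed. We use the following result of Grohe, Schwentick, and Segoufin (2001); see also Grohe (2007). For every recursively enumerable class of graphs of unbounded treewidth, binary constraint satisfaction on graphs of that class is W[1]-hard when parameterized by the number of variables.

**Corollary 10.** *Assume $\mathrm{FPT}\ne\mathrm W[1]$, and let $\mathcal C$ be a recursively enumerable class of DAGs. Consider inputs consisting of a DAG in $\mathcal C$, explicit domains, and a Boolean circuit evaluating an integer utility function for which the DAG is a CUI DAG. An optimal outcome can be found in polynomial time if and only if the skeletons in $\mathcal C$ have bounded treewidth.*

*Proof.* For bounded treewidth, a decomposition of minimum width can be found in linear time (Bodlaender, 1996), and Theorem 9 applies.

Conversely, take a binary constraint problem on a skeleton from $\mathcal C$. Enumerating $\mathcal C$ finds an orientation in time depending only on the number of variables. Let $U$ count the satisfied constraints. Changing one attribute adds an amount that depends only on that attribute and its neighbors, so the orientation is a CUI DAG for $U$. A polynomial-time optimizer would therefore make the constraint problem fixed-parameter tractable. $\square$

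## 6. Weaker Independence Conditions

The algorithm observes only the order of sure outcomes, so one might expect ordinal independence to suffice, as it does for the scope algorithm. Call a DAG a *CPI DAG* for $U$ if Definition 2 holds with CPI in place of CUI.

**Proposition 11.** *Consider utility functions for which the ladder $L_m$ is a CPI DAG.*

1. *For binary attributes, any randomized algorithm that finds an optimum with probability at least $1/2$ needs at least $2^{m-1}-1$ evaluations of $U$ in the worst case.*
2. *For domains of size at most three, finding an optimum is NP-hard even if $U$ has the form (1) on $L_m$ and is given by explicit rational tables.*

Two evaluations simulate a comparison, so part 1 also gives an exponential lower bound on comparisons. An assumption about the decision maker's attitude to risk thus reduces, from exponential to polynomial, the number of riskless questions needed to find her best sure outcome. Part 2 shows that the functional form does not make up for the loss of that assumption.

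The construction also marks a limit of Theorem 9. Additive models remain tractable when hard constraints are placed on their edges. For CUI networks this problem is NP-hard already on the ladder, as we show at the end of Appendix A.5.

## 7. Conclusions

CUI networks can be optimized in polynomial time on every class of graphs of bounded treewidth, whatever the orientation and without eliciting any numbers. This rests on commutation relations that conditional utility independence imposes on separated parts of the network. The functional decomposition and the ordinal conditions are not sufficient for it.

Our bound has $3w$ in the exponent, where additive models need only $w$. We do not know whether this gap can be closed for all networks. The polynomial factor is also large, so the scope algorithm remains the better choice when some topological order has small scopes.

## Appendix A. Proofs

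### A.1 Proposition 1

*Proof.* Let $x$ range over the outcomes that agree with $x^*$ outside $F$. Write $x^{(c)}$ for $x$ with all of $K_c$ reset to its values in $x^*$.

Fix $k\in F$ and a new value for it. If $U$ is not constant on the outcomes that differ from $x$ only within $N_k$, then the map $T$ of Definition 1 for the change from $x$ to $x^k$ is unique. In that case let $\sigma(x)$ be its slope. Changing attributes of $N_k$ does not alter $\sigma$, and
$$\Delta_iU(x^k)=\sigma(x)\,\Delta_iU(x)\qquad(i\in N_k).\tag{4}$$

For each $c$, fix a new value of $r_c$ with $\Delta_{r_c}U(x^*)\ne0$, and define
$$\gamma_c(x)=\big|\Delta_{r_c}U(x^{(c)})\big|.$$
The outcome $x^{(c)}$ is reached from $x^*$ by changing attributes $l\in F\setminus K_c$, and $r_c\in N_l$ for each of them. Hence $\gamma_c(x)>0$. If $k\in K_c$, then $\gamma_c(x^k)=\gamma_c(x)$. If $k\notin K_c$, then $\sigma(x^{(c)})$ is defined, and (4) gives
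$$\gamma_c(x^k)=\sigma(x^{(c)})\,\gamma_c(x).\tag{5}$$

*Claim.* If $i\in N_k\setminus Z$, $\Delta_iU(x)\ne0$, and $i,k\notin K_c$, then $\sigma(x)=\sigma(x^{(c)})$.

To prove it, first reset the attributes $l\in K_c$ with $l>k$, one at a time. Both $i$ and $k$ belong to $N_l$, so each reset applies one positive affine map to all four utilities at $x,x^i,x^k,x^{ik}$. The ratio $\Delta_iU(x^k)/\Delta_iU(x)$ stays defined and unchanged, and by (4) so does $\sigma$. The remaining attributes of $K_c$ belong to $N_k$, so resetting them does not alter $\sigma$ either.

Now suppose $k\in K_1$. Apply the claim at $x^{(2)}$ with $i=r_2$ and $c=3$, and at $x^{(3)}$ with $i=r_3$ and $c=2$. This gives
$$\sigma(x^{(2)})=\sigma\big((x^{(2)})^{(3)}\big)=\sigma(x^{(3)}).$$
The cases $k\in K_2$ and $k\in K_3$ are symmetric. By (5), the positive function $\Gamma=\sqrt{\gamma_1\gamma_2\gamma_3}$ therefore satisfies
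$$\Gamma(x^k)/\Gamma(x)=\sigma(x^{(c)})\quad\text{whenever }k\notin K_c.\tag{6}$$

Define $M(x)(v)=U(x)+\Gamma(x)v$, so that $U(x)=M(x)(0)$. It remains to check (2) for $i,k\in F$ with $i\in N_k$. Choose $c$ with $i,k\notin K_c$, and let $\rho=\sigma(x^{(c)})$. The outcomes $x^{(c)}$ and $(x^i)^{(c)}$ differ only within $N_k$, so by (6) both sides of (2) have slope $\rho$. The right side sends $U(x)$ to $U(x^k)$, and the left side sends $U(x^i)$ to $U(x^{ik})$. The two maps are thus equal provided that
$$\Delta_iU(x^k)=\rho\,\Delta_iU(x).$$
If $\Delta_iU(x)=0$, both sides vanish by compatibility. Otherwise the equality follows from (4) and the claim. $\square$

### A.2 Lemma 2

*Proof.* Let $Y'=Y\setminus\{r_3\}$. Root the tree at a bag containing $r_3$, and let $\mathrm{top}(i)$ be the bag containing $i$ that is nearest the root. Since the bags containing $i$ form a subtree, we have:

(∗) If $i$ occurs at or below a bag $R$, and $\mathrm{top}(i)$ is not strictly below $R$, then $i\in R$.

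No single bag covers $Y'$, since together with the root it would cover $Y$. Choose $r_1\in Y'$ whose top bag $P$ is deepest. Then choose $r_2\in Y'\setminus P$ whose top bag $Q$ is deepest. By (∗), no element of $Y'\setminus P$ occurs at or below $P$, so none shares a bag with $r_1$. In particular $r_1\notin Q$.

Similarly, no element of $Y'\setminus(P\cup Q)$ shares a bag with $r_2$. If such an element existed, it would form with $r_1,r_2$ a triple in $Y'$ no two of whose members share a bag. Two bags cover $Y'$, so this is impossible. Hence $Y'\subseteq P\cup Q$, and consequently $r_3\notin P\cup Q$.

For a bag $R$, let $S_R$ be the set of attributes whose top bag is at or below $R$. Define
$$K_1=S_P\setminus Z,\qquad K_2=S_Q\setminus(S_P\cup Z),\qquad K_3=S\setminus(S_P\cup S_Q\cup Z).$$
Then $r_1\in K_1$ and $r_2\in K_2$. Also $r_3\in K_3$, since its top bag is the root, which is neither $P$ nor $Q$.

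By (∗), every neighbor of $S_P$ outside $S_P$ lies in $P\setminus\{r_1\}\subseteq Z$. Likewise, every neighbor of $S_Q$ outside $S_Q$ lies in $Q\setminus\{r_2\}\subseteq Z$. The three sets are therefore pairwise separated. $\square$

### A.3 Lemma 5

*Proof.* Suppose $I\subseteq N_k$ for every $k\in K$. Let $\alpha\in D(I)$ and $\beta\in D(K)$, and let $y$ assign some attributes outside $I\cup K$. Then
$$[\alpha\beta y]=[\beta y]\,[y]^{-1}\,[\alpha y].\tag{7}$$
Indeed, $[\beta y][y]^{-1}$ is a product of ratios $M(x^k)M(x)^{-1}$ with $k\in K$. By (2), changing the attributes of $I$ alters none of these ratios, so the product also equals $[\alpha\beta y][\alpha y]^{-1}$.

For part 1, apply (7) once with $(I,K)=(A_{\le j},B_{>j})$ and three times with $(I,K)=(B_{\le j},A_{>j})$:
$$[pqst]=[qst][qs]^{-1}[pqs],$$
$$[qst]=[st][t]^{-1}[qt],\qquad [qs]=[s][q],\qquad [pqs]=[ps][p]^{-1}[pq].$$
Substitution gives $[pqst]=[st]\,h(q,t)\,h(p,s)\,[pq]$. Exchanging $A$ and $B$ gives the stated identity. Comparing the two shows that every $h(p,s)$ commutes with every $h(q,t)$. Two applications of Lemma 4 extend this to the groups.

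For part 2, apply (7) with $I=A_{\le j}$ and $K=\{j\}$. Taking $y=q^-$ gives $[pq]=T[pq^-]$. Taking $y=q^-s$ gives
$$[pqs]=[qs][q^-s]^{-1}[pq^-s]=[s]\,T\,[s]^{-1}[pq^-s].$$
The identity for $[pqs]$ used in part 1 can be written as $[pqs]=[s]\,h(p,s)\,[pq]$, and it also holds with $q^-$ in place of $q$. Substituting both into the last display yields
$$[s]\,h(p,s)\,T\,[pq^-]=[s]\,T\,h(p,s)\,[pq^-].$$
Thus $T$ commutes with every $h(p,s)$, and by Lemma 4 with every element of $H_j(A)$. $\square$

### A.4 Lemma 6

*Proof.* We use induction on $j$, for all separated pairs at once. For $j=0$ both sides equal $u^*$. Let $j\ge1$.

Suppose first that $j\notin A$. Then $H_j(A)=H_{j-1}(A)$ and $a_{\le j}=a_{\le j-1}$, so the induction hypothesis gives
$$[a_{\le j}b_{\le j-1}]u^*=\eta\,[b_{\le j-1}]u^*.$$
If $j\notin B$, this is the desired identity. If $j\in B$, apply $T=[b_{\le j}][b_{\le j-1}]^{-1}$ to both sides. By Lemma 5(2), the left side becomes $[a_{\le j}b_{\le j}]u^*$. Since $T$ commutes with $\eta$, the right side becomes $\eta[b_{\le j}]u^*$.

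Now suppose that $j\in A$. Then $j\notin B$, so $b$ is $j$-viable. Choose $\theta\in H_j(B)$ with $\theta u^*=[b_{\le j}]u^*$. The case just proved, with $A$ and $B$ exchanged, and Lemma 5(1) give
$$[a_{\le j}b_{\le j}]u^*=\theta\,[a_{\le j}]u^*=\theta\eta u^*=\eta\theta u^*=\eta\,[b_{\le j}]u^*.\qquad\square$$

### A.5 Proposition 11

*Proof.* In $L_m$, the condition for $a_i$ concerns a subset of the other $a$ attributes. The condition for $b_i$ concerns a set that excludes $a_i$. In both constructions below, changing $b_i$ adds an amount that depends only on $a_i$ and the two values of $b_i$. Only the conditions for the $a_i$ need further checking.

*Part 1.* For a hidden string $a^\dagger\in\{0,1\}^m$, let
$$U(a,b)=\mathbf 1\{a=a^\dagger\}-\sum_{i=1}^m2^i\,\mathbf 1\{a_i\ne b_i\}.$$
For fixed $b$, distinct strings $a$ incur penalties that differ by at least two. Their order is therefore decided by the penalty, which is additive in the $a_i$. So $L_m$ is a CPI DAG for $U$.

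The unique optimum is $(a^\dagger,a^\dagger)$, and an evaluation with $a\ne a^\dagger$ returns just the negated penalty. Fix the random choices of an algorithm that makes at most $N$ evaluations, and answer each with the negated penalty. Its queries and output mention at most $N+1$ strings $a$, and it fails for every other $a^\dagger$. For uniform $a^\dagger$, its success probability is thus at most $(N+1)/2^m$.

*Part 2.* We reduce from Subset Sum (Garey & Johnson, 1979). Let $q_1,\dots,q_m$ be positive integers with total $W$, and let the target $\tau$ satisfy $\max_iq_i\le\tau\le W$. For $a\in\{0,1\}^m$ put
$$\varepsilon=\frac1{4W^3},\qquad \Pi(a)=\prod_i(1+\varepsilon q_ia_i),\qquad \lambda_i=\varepsilon q_i+\varepsilon^2\Big(\tau q_i-\frac{q_i^2}{2}\Big)>0.$$
Give each $b_i$ the domain $\{\bot,0,1\}$, and define
$$U(a,b)=-\Pi(a)+\sum_{i:\,b_i\ne\bot}\Big(\lambda_ia_i-2^i\,\mathbf 1\{a_i\ne b_i\}\Big).$$
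Take $a_i=0$ and $b_i=\bot$ as reference values. Then $U$ has the form (1) with $U(x^0)=-1$: node $a_i$ multiplies by $1+\varepsilon q_ia_i$, and node $b_i$ adds its term. The tables have polynomial size.

To check CPI, fix $b$ and compare two strings $a,a'$ that agree at position $i$. Since $1\le\Pi\le e^{1/4}$ and $\sum_j\lambda_j\le5/16$, the terms other than the penalty vary by less than one in total. If $a$ and $a'$ differ at some $j$ with $b_j\ne\bot$, their order is decided by the difference in penalties, which does not depend on $a_i$. Otherwise $U(a,b)-U(a',b)=\Pi(a')-\Pi(a)$, whose sign does not depend on $a_i$.

For each $a$, a best choice of $b$ is $b=a$. Hence the $a$ part of any optimum maximizes
$$\phi(a)=\sum_i\lambda_ia_i-\Pi(a).$$
Expanding the product to second order gives
$$\phi(a)=-1+\frac{\varepsilon^2\tau^2}{2}-\frac{\varepsilon^2}{2}\Big(\sum_iq_ia_i-\tau\Big)^2-R(a),$$
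where
$$0\le R(a)\le\sum_{l\ge3}\frac{(\varepsilon W)^l}{l!}\le(\varepsilon W)^3=\frac{\varepsilon^2}{4}.$$
The square is an integer, so every maximizer of $\phi$ minimizes it. An optimal outcome therefore decides the Subset Sum instance. $\square$

For the claim about hard constraints in Section 6, take binary $b_i$ and $U(a,b)=-\Pi(a)+\sum_i\lambda_ib_i$. Changing $b_i$ translates utility. Changing $a_i$ applies a positive affine map that depends only on that change and on $b$. So $L_m$ is a CUI DAG for $U$. Under the edge constraints $a_i=b_i$, maximizing $U$ is the same as maximizing $\phi$.

## References

Bacchus, F., & Grove, A. (1995). Graphical models for preference and utility. In *Eleventh Conference on Uncertainty in Artificial Intelligence*, pp. 3–10.

Bell, D. E. (1977). A utility function for time streams having inter-period dependencies. *Operations Research*, *25*, 448–458.

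Bertelè, U., & Brioschi, F. (1972). *Nonserial Dynamic Programming*. Academic Press.

Bodlaender, H. L. (1996). A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, *25*, 1305–1317.

Boutilier, C., Brafman, R. I., Domshlak, C., Hoos, H. H., & Poole, D. (2004). CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. *Journal of Artificial Intelligence Research*, *21*, 135–191.

Brafman, R. I., & Engel, Y. (2010). Decomposed utility functions and graphical models for reasoning about preferences. In *Twenty-Fourth AAAI Conference on Artificial Intelligence*.

Dechter, R. (1999). Bucket elimination: A unifying framework for reasoning. *Artificial Intelligence*, *113*, 41–85.

Engel, Y., & Wellman, M. P. (2008). CUI networks: A graphical representation for conditional utility independence. *Journal of Artificial Intelligence Research*, *31*, 83–112.

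Garey, M. R., & Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Gavril, F. (1972). Algorithms for minimum coloring, maximum clique, minimum covering by cliques, and maximum independent set of a chordal graph. *SIAM Journal on Computing*, *1*, 180–187.

Gonzales, C., & Perny, P. (2004). GAI networks for utility elicitation. In *Ninth International Conference on Principles of Knowledge Representation and Reasoning*, pp. 224–234.

Grohe, M. (2007). The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM*, *54*(1).

Grohe, M., Schwentick, T., & Segoufin, L. (2001). When is the evaluation of conjunctive queries tractable? In *Thirty-Third ACM Symposium on Theory of Computing*, pp. 657–666.

Keeney, R. L., & Raiffa, H. (1976). *Decisions with Multiple Objectives: Preferences and Value Tradeoffs*. Wiley.

Leonelli, M., & Smith, J. Q. (2017). Directed expected utility networks. *Decision Analysis*, *14*, 108–125.

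Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Shenoy, P. P., & Shafer, G. (1990). Axioms for probability and belief-function propagation. In *Uncertainty in Artificial Intelligence 4*, pp. 169–198. North-Holland.

Vassend, O. B. (2026). A causal Markov condition for value. arXiv:2607.16717.

Von Stengel, B. (1993). Closure properties of independence concepts for continuous utilities. *Mathematics of Operations Research*, *18*, 346–389.
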